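# A VARIATIONAL LAW OF LARGE NUMBERS FOR RESCALED RANDOM DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

We consider the recursion

$$X_{n+1}=X_n+af(X_n,U_{n+1})$$

with a Lipschitz vector field $f$ and a stationary input $(U_n)_{n\ge1}$. For ergodic input, Burton, Dehling and Rösler proved that the rescaled path converges almost surely, as $a\to0$, to the solution of the mean differential equation. Under weaker hypotheses we show that the interpolated state at each time has finite $r$-variation as a function of $a$, for every $r>2$. The variation satisfies a weak type inequality whose constants depend neither on the dimension nor on the dependence structure of the input. The exponent is optimal. We also find the optimal moment condition for the variation of the whole path in the uniform norm.

*Keywords*: Averaging principle; variational ergodic theorem; random difference equations; fluctuation bounds.

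AMS Subject Classification: Primary 60F15, 37A30; secondary 34C29, 60G42

## 1. Introduction

Let $H$ be a real separable Hilbert space, for instance $\mathbb R^d$, and let $(U_n)_{n\ge1}$ be a stationary process with values in a measurable space $\mathbb U$. This paper concerns the dependence on the step size $a>0$ of the process

$$X^a_{n+1}=X^a_n+af(X^a_n,U_{n+1}),\qquad X^a_0=x_0. \tag{1.1}$$

Here $f:H\times\mathbb U\to H$ is measurable and satisfies

$$|f(x,u)-f(x',u)|\le k(u)|x-x'| \tag{1.2}$$

for a measurable function $k:\mathbb U\to[0,\infty)$. We put $w(u)=|f(x_0,u)|$. In expectations and moment conditions, $w$ and $k$ stand for $w(U_1)$ and $k(U_1)$.

Suppose that $H=\mathbb R^d$, the input is ergodic, $k$ is bounded and $w$ is integrable. Burton, Dehling and Rösler [3, Theorem 1.1] showed that, almost surely, $X^a(t):=X^a_{\lfloor t/a\rfloor}$ converges locally uniformly as $a\to0$ to the solution of

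$$\dot y=F(y),\qquad y(0)=x_0,\qquad F(x):=Ef(x,U_1). \tag{1.3}$$

If $f$ does not depend on $x$, this is Birkhoff's theorem. Consequently no rate of convergence is possible under these hypotheses [11]. One can still ask how often, and how far, the path moves while $a$ decreases to zero. We show that this question has an answer which is uniform over all stationary inputs.

For a map $\varphi$ from a set $A\subset\mathbb R$ to a normed space, the $r$-variation is

$$V_r(\varphi(a):a\in A)=\sup\Big(\sum_{i=1}^n\|\varphi(a_i)-\varphi(a_{i-1})\|^r\Big)^{1/r},$$

where the supremum runs over all finite increasing sequences in $A$. Let $\bar X^a(t)$, $t\ge0$, be the polygon through the points $(na,X_n^a)$. We use polygons because the jump times of $X^a(\cdot)$ move with $a$, so that the step paths are in general not even continuous in $a$ for the uniform norm. For $T>0$ define

$$\mathcal V_r=\sup_{0\le t\le T}V_r(\bar X^a(t):0<a\le T),\qquad \mathcal V_r^*=V_r(\bar X^a:0<a\le T).$$

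The second variation is taken in the uniform norm of $C([0,T];H)$, so $\mathcal V_r\le\mathcal V_r^*$. Both are measurable, by continuity of $\bar X^a(t)$ in $(a,t)$.

**Theorem 1.1.** *Let $(U_n)_{n\ge1}$ be stationary and assume (1.2). Let $r>2$, $r'=r/(r-1)$ and $K,T>0$. There is a constant $C$, depending only on $r$ and $KT$, such that for all $\alpha>0$*

$$P(\mathcal V_r>CT\alpha)\le 8\,E\Big[\frac w\alpha+\frac kK\,1_{\{k>K\}}\Big], \tag{1.4}$$

$$P(\mathcal V^*_r>CT\alpha)\le 8\,E\Big[\Big(\frac w\alpha\Big)^{r'}+\Big(\frac kK\Big)^{r'}1_{\{k>K\}}\Big]. \tag{1.5}$$

*If $w\le\alpha$ and $k\le K$, then also*

$$E(\mathcal V_r^*)^r\le(CT\alpha)^r. \tag{1.6}$$

*In particular, $\mathcal V_r<\infty$ almost surely if $w,k\in L^1$, and $\mathcal V_r^*<\infty$ almost surely if $w,k\in L^{r'}$. If $w,k\in L^1$ and the input is ergodic, then almost surely $\bar X^a$ and $X^a$ converge to $y$ uniformly on $[0,T]$.*

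Under the hypotheses of [3] we may take $K\ge\sup k$, and (1.4) becomes the weak type inequality

$$P(\mathcal V_r>s)\le \frac{8CT}{s}\,E|f(x_0,U_1)|,\qquad s>0 .$$

Let $N_\varepsilon$ be the largest number of pairs $0<a_1<b_1\le a_2<b_2\le\dots\le T$ with $\sup_{t\le T}|\bar X^{a_i}(t)-\bar X^{b_i}(t)|>\varepsilon$. Since $N_\varepsilon\le\varepsilon^{-r}(\mathcal V^*_r)^r$, inequality (1.6) gives $EN_\varepsilon\le(CT\alpha/\varepsilon)^r$ for every $r>2$. The next theorem shows that neither the moment $r'$ nor the range $r>2$ can be improved.

**Theorem 1.2.** *Let $T=1$.*

*(a) Let the input be i.i.d., $k$ bounded, $w$ integrable and $r>2$. Then $\mathcal V_r^*$ is almost surely finite if $Ew^{r'}<\infty$, and almost surely infinite otherwise.*

*(b) For every $M$ there is an equation (1.1) with ergodic input, $H=\mathbb R$, $k=0$ and $Ew^2=1$, such that $P(\mathcal V_2>M)>1/2$.*

*(c) For every $M$ there are $d$, $\varepsilon>0$ and an equation (1.1) in $\mathbb R^d$ with ergodic input and $w=k=1$, such that $P(N_\varepsilon>M\varepsilon^{-2})>1/2$.*

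Liu and Krstic [14] proved almost sure convergence for locally Lipschitz fields and ergodic input. Rates and strong approximations are known when the ergodic sums can be estimated, typically through mixing; see [9, 10]. What is new in Theorem 1.1 is the finiteness of the variations and the bounds on them. Convergence alone, also for integrable $k$, can be obtained by the usual Gronwall argument.

The closest earlier results treat the case $k=0$, that is, ergodic averages. For these, Bourgain [2] proved an $L^2$ variational inequality, and Jones, Kaufman, Rosenblatt and Wierdl [7] proved the weak type $(1,1)$ inequality which (1.4) extends. Neri [15] recently obtained variational strong laws for sums of independent and pairwise independent vectors. All these results concern linear functions of the input, and we know of no earlier variational inequality for (1.1). The failure at $r=2$ in Theorem 1.2(b) is known, cf. [8]. Part (c) shows a difference from ergodic averages, whose fluctuation counts do satisfy a bound of order $\varepsilon^{-2}$ [7]. We do not know whether (c) can occur in a fixed dimension.

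Our proof follows the plan of [7]: comparison with a dyadic martingale, a Calderón–Zygmund decomposition, and Calderón's transference [4]. The new difficulty is that the field is evaluated along a path which itself depends on $a$ and on the input, while $f$ is merely Lipschitz. Proposition 2.1 deals with this across dyadic scales, and Lemma 2.3 deals with it inside one scale.

**Remark 1.3.** Let the input be ergodic and $w$ integrable. Suppose that (1.2) holds only on each ball, with an integrable $k$ depending on the ball, and that $y$ exists on $[0,T]$. Compose $f(\cdot,u)$ with the projection onto a closed ball containing $y([0,T])$ in its interior. Theorem 1.1 applies to the new equation, and almost surely the two equations have the same paths on $[0,T]$ for all small $a$. Hence the variation in the definition of $\mathcal V_r$ is still finite when restricted to some random interval $0<a\le a_0$.

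**Example 1.4.** The least mean squares learning rule has input $u=(\xi,\zeta)\in H\times\mathbb R$ and $f(x,u)=(\zeta-\langle x,\xi\rangle)\xi$. Here $k(u)=|\xi|^2$, so the boundedness assumption of [3] fails already for Gaussian data. Theorem 1.1 gives $\mathcal V_r<\infty$ almost surely for every stationary data stream with finite second moments.

One way to test whether a learning rate is small enough is to rerun the algorithm on the same data stream with smaller rates and compare the rescaled paths. Inequality (1.6) limits how often such comparisons can show a discrepancy. Among any $m$ disjoint intervals of step sizes in $(0,T]$, there is an interval $A$ with

$$E\sup_{a,b\in A}\ \sup_{t\le T}|\bar X^a(t)-\bar X^b(t)|\le CT\alpha\, m^{-1/r},$$

regardless of the number of parameters and of the dependence in the data.

## 2. Preliminary Results

Write $\bar V_r=V_r+\sup\|\cdot\|$. Both $V_r$ and $\bar V_r$ satisfy the triangle inequality, also for pointwise convergent series. If $A$ is a disjoint union of intervals $A_j$, then

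$$V_r(\varphi(a):a\in A)^r\le 2^r\sum_j\bar V_r(\varphi(a):a\in A_j)^r, \tag{2.1}$$

because an increasing sequence enters and leaves each $A_j$ at most once. Dyadic intervals are those of the form $[i2^j,(i+1)2^j)$ with $i,j\in\mathbb Z$.

We begin with a version of Lépingle's inequality [13] for fixed points of random contractions. The stopping times are the customary ones, see [2, 16]. The fixed points need not form a martingale, and the recursion (2.4) compensates for this.

**Proposition 2.1.** *For every $\rho>2$ there are $\theta\in(0,1/24]$ and $C_\rho$ with the following property. Let $\Psi_0,\dots,\Psi_N$ be random $\theta$-Lipschitz maps of a Hilbert space into itself, defined on a finite probability space with a filtration $(\mathcal F_n)$. Suppose that $(\Psi_n(v))_n$ is a martingale for each $v$, and that $|\Psi_N(0)|\le M$. Then the fixed points $v_n$ of $\Psi_n$ satisfy*

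$$EV_\rho(v_n:0\le n\le N)^\rho\le C_\rho M^{\rho-2}E|\Psi_N(0)|^2 .$$

**Proof.** By scaling we take $M=1/2$. Then $|v_n|\le|\Psi_n(0)|/(1-\theta)\le1$. Put $\Psi_{-1}=0$ and $v_{-1}=0$.

We first record an orthogonality relation. Let $(d_n)_{0\le n\le N}$ be adapted, with $E(d_n\mid\mathcal F_{n-1})=0$ for $n\ge1$. Let $\mathcal C\subset\{0,\dots,N\}$ be a random set with $\{n\in\mathcal C\}\in\mathcal F_n$. Divide $\{0,\dots,N\}$ into blocks by cutting immediately after each element of $\mathcal C$. For $m<n$, the event that $m$ and $n$ lie in one block belongs to $\mathcal F_{n-1}$. The cross terms therefore vanish, and

$$E\sum_{\text{blocks }A}\Big|\sum_{n\in A}d_n\Big|^2=E\sum_n|d_n|^2. \tag{2.2}$$

For $l\ge0$ put $\xi^l_{-1}=0$. Recursively, let $\xi^l_n=v_n$ if $|v_n-\xi^l_{n-1}|>2^{-l}$, and $\xi^l_n=\xi^l_{n-1}$ otherwise. Let $\mathcal C_l$ be the set of $n$ at which the first alternative occurs, and let $n_l$ be its cardinality. We always have $|v_n-\xi^l_n|\le2^{-l}$. Define

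$$d^l_n=(\Psi_n-\Psi_{n-1})(\xi^l_{n-1}),\qquad S_l^2=E\sum_{n=0}^N|d^l_n|^2 .$$

Since $\xi^0_n=0$ for all $n$, we have $S_0^2=E|\Psi_N(0)|^2$.

Apply (2.2) to $d^l$ and $\mathcal C_l$. On a block $(\tau,\tau']$ with $\tau'\in\mathcal C_l$, the sum equals $\Psi_{\tau'}(v_\tau)-v_\tau$. Its norm is at least $(1-\theta)|v_{\tau'}-v_\tau|\ge2^{-l-1}$. Hence

$$2^{-l}(En_l)^{1/2}\le2S_l. \tag{2.3}$$

Next, for $l\ge1$, apply (2.2) to $d^l-d^{l-1}$ and $\mathcal C_l\cup\mathcal C_{l-1}$. On each block the two evaluation points are constant and at most $3\cdot2^{-l}$ apart. The block sum thus telescopes and has norm at most $6\theta2^{-l}$. It vanishes on the first block, where both points are $0$, and there are at most $n_l+n_{l-1}$ other blocks. By the triangle inequality and (2.3),

$$S_l\le S_{l-1}+6\theta2^{-l}(En_l+En_{l-1})^{1/2}\le(1+6\theta)S_{l-1}+12\theta S_l. \tag{2.4}$$

So $S_l\le c^lS_0$ with $c=(1+6\theta)/(1-12\theta)$. Choose $\theta$ so small that $c^2<2^{\rho-2}$.

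Every nonzero increment $v_n-v_m$, $m<n$, satisfies $2\cdot2^{-l}<|v_n-v_m|\le4\cdot2^{-l}$ for some $l\ge1$, and then $\mathcal C_l$ meets $(m,n]$. Therefore

$$EV_\rho(v_n:0\le n\le N)^\rho\le\sum_{l\ge1}(4\cdot2^{-l})^\rho En_l\le4^{\rho+1}S_0^2\sum_{l\ge1}(2^{2-\rho}c^2)^l. \qquad\square$$

The next two lemmas concern functions of $z=(p,\lambda)$ in the rectangle $B=[0,1)\times(1/2,1]$. Later $p$ will be the starting position in the input and $\lambda$ the inverse step size. Divide both sides of $B$ into $2^l$ equal parts, and call the resulting rectangles the cells of level $l$. Let $\Pi_l$ be the operator of averaging over these cells, and put $\Pi_{-1}=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. For $0<\sigma<1/2$ and $\varphi:B\to H$ define

$$\|\varphi\|_\sigma^2=\sum_{l\ge0}4^{\sigma l}\|\Delta_l\varphi\|^2_{L^2(B)}.$$

By orthogonality, $\|\varphi\|_{L^2(B)}\le\|\varphi\|_\sigma$. For a bounded Borel function $h:[0,1]\times\mathbb R\to H$ with bounded support, let

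$$Rh(p,\lambda)=\int_0^1h(s,p+\lambda s)\,ds .$$

The following is a form of the classical gain of half a derivative for the Radon transform, which is closely related to velocity averaging [6].

**Lemma 2.2.** *With an absolute constant $C$, we have $\|\Delta_lRh\|^2_{L^2(B)}\le C2^{-l}\|h\|_2^2$ for all $l\ge0$. If each $h(s,\cdot)$ has mean zero on every dyadic interval of length $2^{-m}$, then also $\|Rh\|^2_{L^2(B)}\le C2^{-m}\|h\|_2^2$.*

**Proof.** By taking coordinates we may assume that $h$ is scalar. Let $\hat h(s,\zeta)$ be its unitary Fourier transform in the second variable. The transform of $Rh(\cdot,\lambda)$ is $\int_0^1e^{i\zeta\lambda s}\hat h(s,\zeta)\,ds$. Plancherel's theorem, first in $p$ and then in $\lambda$, gives

$$\int_{\mathbb R^2}|Rh|^2=2\pi\iint\frac{|\hat h(s,\zeta)|^2}{|\zeta|}\,ds\,d\zeta, \tag{2.5}$$

where both sides may be infinite. Apply this to $h(s,q+z_1+z_2s)-h(s,q)$ and use $|e^{ix}-1|^2\le2|x|$. We get

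$$\|Rh(\cdot+(z_1,z_2))-Rh\|^2_{L^2(\mathbb R^2)}\le4\pi(|z_1|+|z_2|)\|h\|_2^2 .$$

For $z,z'$ in a cell $c$ of level $l$, the difference $z'-z$ lies in a centered rectangle of area $4|c|$ which is the same for all such cells. Hence

$$\|Rh-\Pi_lRh\|_{L^2(B)}^2\le\sum_c\frac1{|c|}\int_c\int_c|Rh(z')-Rh(z)|^2\,dz\,dz'\le C2^{-l}\|h\|_2^2 .$$

As $\|\Delta_{l+1}\varphi\|_{L^2(B)}\le\|\varphi-\Pi_l\varphi\|_{L^2(B)}$, the first claim follows for $l\ge1$. For $l=0$ it follows from the Cauchy–Schwarz inequality.

Under the mean zero assumption, $\tilde h(s,q)=\int_{-\infty}^qh(s,q')\,dq'$ vanishes for $q\in2^{-m}\mathbb Z$, so $\|\tilde h\|_2\le2^{-m}\|h\|_2$. Its Fourier transform has modulus $|\hat h|/|\zeta|$. Thus (2.5) is at most $2\pi\|h\|_2\|\tilde h\|_2$. $\square$

We now allow the integrand to depend on $z$ through a Lipschitz nonlinearity. The telescoping over dyadic approximations resembles the one used by Davie [5] for stochastic differential equations.

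**Lemma 2.3.** *Let $G:[0,1]\times H\times[0,2)\to H$ be Borel and $K$-Lipschitz in the second variable, with $G(s,0,q)=0$. Let $Z:[0,1]\times B\to H$ be Lipschitz. For an interval $J\subset[0,1]$ put*

$$\varphi_J(z)=\int_JG(s,Z(s,z),p+\lambda s)\,ds .$$

*Then $\|\varphi_J\|_\sigma^2\le C_\sigma K^2\int_J\|Z(s,\cdot)\|_\sigma^2\,ds$.*

**Proof.** We have $\varphi_J=\sum_{n\ge0}\varphi_n$, uniformly on $B$, where

$$\varphi_n(z)=\int_J\big[G(s,\Pi_nZ(s,z),p+\lambda s)-G(s,\Pi_{n-1}Z(s,z),p+\lambda s)\big]\,ds .$$

Put $b_n^2=K^2\int_J\|\Delta_nZ(s,\cdot)\|^2_{L^2(B)}\,ds$. Then $\|\Delta_l\varphi_n\|_{L^2(B)}\le\|\varphi_n\|_{L^2(B)}\le b_n$ for all $l$.

On a cell $c$ of level $n$, neither $\Pi_nZ$ nor $\Pi_{n-1}Z$ depends on $z$. So $\varphi_n=Rh_c$ on $c$, where $h_c(s,q)$ is the bracket above, with $q$ in place of $p+\lambda s$, for $s\in J$ and $q\in\{p+\lambda s:(p,\lambda)\in c\}$, and is zero otherwise. For each $s$ this set of $q$ has length at most $2^{1-n}$, while $|c|=4^{-n}/2$. Therefore $\sum_c\|h_c\|_2^2\le2^{n+2}b_n^2$.

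For $l>n$ the operator $\Delta_l$ acts separately on the cells of level $n$. Lemma 2.2 then gives $\|\Delta_l\varphi_n\|^2_{L^2(B)}\le C2^{n-l}b_n^2$. Altogether

$$2^{\sigma l}\|\Delta_l\varphi_J\|_{L^2(B)}\le C\sum_{n<l}2^{-(1/2-\sigma)(l-n)}\,2^{\sigma n}b_n+\sum_{n\ge l}2^{-\sigma(n-l)}\,2^{\sigma n}b_n .$$

Young's convolution inequality in $\ell^2$ completes the proof. $\square$

These results combine to give a deterministic variational inequality for differential equations.

**Proposition 2.4.** *Let $r>2$, $K>0$ and $L=2^N$ with $N\ge1$. Let $g:H\times[0,L)\to H$ be $K$-Lipschitz in the first variable and constant in the second on each interval $[n,n+1)$, $n\in\mathbb Z$. Assume $|g(0,q)|\le2$. For $0\le p<L/2$ and $1/2<\lambda\le L/2$, let $x_{p,\lambda}\in C([0,1];H)$ solve*

$$x(t)=\int_0^tg(x(s),p+\lambda s)\,ds .$$

*Then, with the variation taken in the uniform norm,*

$$\int_0^{L/2}V_r(x_{p,\lambda}:1/2<\lambda\le L/2)^r\,dp\le C(r,K)\int_0^L|g(0,q)|^2\,dq .$$

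**Proof.** Constants $C$ depend only on $r$ and $K$. Put

$$\mathcal A=\int_0^L|g(0,q)|^2dq,\qquad\delta=\frac{r-2}4,\qquad\rho=2+\delta .$$

Fix $\sigma\in(0,1/2)$ with $2\sigma+\delta>1$, and put $\kappa=1/2-\sigma$.

Let $\mathcal D$ be the family of dyadic intervals $I\subset[0,L/2)$ with $|I|\ge1$. For $I\in\mathcal D$ write

$$I^+=I+|I|,\qquad I^*=I\cup I^+,\qquad\Lambda_I=(|I|/2,|I|].$$

The rectangles $I\times\Lambda_I$ partition the range of $(p,\lambda)$. On such a rectangle, $x_{p,\lambda}(t)=\eta_{p,\lambda}(p+\lambda t)$, where $\eta_{p,\lambda}$ solves $\eta'(q)=g(\eta(q),q)/\lambda$ on $I^*$ with $\eta(p)=0$. Gronwall's lemma gives $|\eta|\le C$, $|\eta'|\le C/|I|$ and $|\eta_{p,\lambda}-\eta_{p',\lambda'}|\le C(|p-p'|+|\lambda-\lambda'|)/|I|$. So, on $I\times\Lambda_I$,

$$|x_{p,\lambda}(t)-x_{p',\lambda'}(t')|\le C\Big(|t-t'|+\frac{|p-p'|+|\lambda-\lambda'|}{|I|}\Big). \tag{2.6}$$

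*Step 1: the averaged equations.* For $j\ge0$, let $g_j(x,q)$ be the mean of $g(x,\cdot)$ over the dyadic interval of length $2^{-j}L$ containing $q$. Thus $g_j=g$ for $j\ge N$. Let $y_j(q)\in C([0,1];H)$ solve the autonomous equation $\dot y=g_j(y,q)$, $y(0)=0$, and let $v_j(q)$ be its time derivative. Both are bounded by $C$. The function $v_j(q)$ is the fixed point of

$$\Psi_j(v)(t)=g_j\Big(\int_0^tv(s)\,ds,\ q\Big),\qquad v\in L^2([0,1];H).$$

For $q$ uniformly distributed on $[0,L)$, the sequence $(\Psi_j(v))_j$ is a martingale.

Take $\theta$ from Proposition 2.1. Following Bielecki's idea [1], use the equivalent Hilbert norm $\|e^{-\gamma t}v(t)\|_{L^2}$ with $\gamma=K/\theta$. In this norm integration is an operator of norm at most $1/\gamma$, by Young's inequality, so $\Psi_j$ is $\theta$-Lipschitz. We apply Proposition 2.1 and return to the usual $L^2$ norm, which we use for the $v_j$ from now on. With $W(q)=V_\rho(v_j(q):j\ge0)$, we obtain $\int_0^LW^\rho\le C\mathcal A$. Since $\|y_i-y_j\|_\infty\le\min(C,\|v_i-v_j\|)$ and $r>\rho$,

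$$\int_0^LV_r(y_j(q):j\ge0)^r\,dq\le C\mathcal A. \tag{2.7}$$

For a dyadic interval $I\subset[0,L)$ of length $2^{-j}L$, write $y_I,v_I$ for the values of $y_j,v_j$ on $I$. For $I\in\mathcal D$ of this length and $m\ge0$, define

$$e_{I,m}^\rho=\frac1{|I|}\int_{I^*}\|v_{j+m}(q)-v_I\|^\rho\,dq,\qquad e_I^2=\sum_{m\ge0}2^{-\kappa m}e_{I,m}^2 .$$

We claim that

$$\sum_{I\in\mathcal D}|I|\,e_I^\rho\le C\mathcal A. \tag{2.8}$$

On $I^*$ we have $\|v_{j+m}(q)-v_I\|\le\|v_{j+m}(q)-v_j(q)\|+\|v_{I^+}-v_I\|$. For the first term, splitting $j$ into residue classes modulo $m$ gives $\sum_j\|v_{j+m}(q)-v_j(q)\|^\rho\le mW(q)^\rho$. Moreover, each $q$ lies in at most two sets $I^*$ of a given length.

For the second term put $\beta_J=\|v_J-v_{\hat J}\|$, where $\hat J$ is the parent of a dyadic interval $J\subsetneq[0,L)$. Then $\sum_J|J|\beta_J^\rho\le\int W^\rho$. Also $\|v_{I^+}-v_I\|\le\sum\beta_J$, summed over those $J$ which contain exactly one of $I$ and $I^+$. The common endpoint of $I$ and $I^+$ is an endpoint of every such $J$. So if we fix the ratio $|J|/|I|=2^i$, each $I$ is associated with at most two $J$, and each $J$ with at most two $I$. By Minkowski's inequality,

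$$\Big(\sum_{I\in\mathcal D}|I|\,\|v_{I^+}-v_I\|^\rho\Big)^{1/\rho}\le C\sum_{i\ge0}2^{-i/\rho}\Big(\sum_J|J|\beta_J^\rho\Big)^{1/\rho}\le C\mathcal A^{1/\rho}.$$

Thus $\sum_I|I|e_{I,m}^\rho\le C(m+1)\mathcal A$. Hölder's inequality gives $e_I^\rho\le C\sum_m2^{-\kappa m}e_{I,m}^\rho$, and (2.8) follows.

*Step 2: an $L^2$ estimate on one rectangle.* Fix $I\in\mathcal D$ of length $2^{-j}L$. Translate $p,q$ and rescale $p,q,\lambda$ so that $I^*$ becomes $[0,2)$ and $I\times\Lambda_I$ becomes $B$. Put

$$Z(t,z)=x_z(t)-y_I(t).$$

By (2.6), $Z$ is $C$-Lipschitz, and $Z(0,\cdot)=0$. For $J=[t,t']\subset[0,1]$ let $Z_J=Z(t',\cdot)-Z(t,\cdot)$. Then

$$Z_J=R(1_Jh)+\varphi_J,$$

where $1_J=1_J(s)$, the function $\varphi_J$ is that of Lemma 2.3, and

$$h(s,q)=\big[g(y_I(s),q)-v_I(s)\big]1_{[0,2)}(q),\qquad G(s,x,q)=g(y_I(s)+x,q)-g(y_I(s),q).$$

Define $h^{(m)}$ like $h$, with $g_{j+m}$ in place of $g$. For $q\in[0,2)$ we have $h^{(m)}(\cdot,q)=\Psi_{j+m}(v_I)-v_I$. This has norm at most $C\|v_{j+m}(q)-v_I\|$, because $v_{j+m}(q)$ is the fixed point of $\Psi_{j+m}$. Hence $\|h^{(m)}\|_2\le Ce_{I,m}$.

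Write $h$ as the finite sum of $h_0=h^{(0)}$ and $h_m=h^{(m)}-h^{(m-1)}$, $m\ge1$. For $m\ge1$, $h_m(s,\cdot)$ has mean zero on dyadic intervals of length $2^{1-m}$. Lemma 2.2 gives

$$\|\Delta_lR(1_Jh_m)\|^2_{L^2(B)}\le C2^{-\max(l,m)}\|1_Jh_m\|_2^2,$$

and so $\|R(1_Jh_m)\|_\sigma\le C2^{-\kappa m}\|1_Jh_m\|_2$. Put $\psi(s)=\sum_m2^{-\kappa m}\|h_m(s,\cdot)\|_2^2$, so that $\int_0^1\psi\le Ce_I^2$. The Cauchy–Schwarz inequality and Lemma 2.3 yield

$$\|Z_J\|_\sigma^2\le C\int_J\big(\psi(s)+\|Z(s,\cdot)\|_\sigma^2\big)\,ds. \tag{2.9}$$

The norms $\|Z(s,\cdot)\|_\sigma$ are bounded, since $Z$ is Lipschitz. Taking $J=[0,t]$ and applying Gronwall's lemma, we find

$$\sup_{t\le1}\|Z(t,\cdot)\|_\sigma\le Ce_I. \tag{2.10}$$

Let $\mathcal J_n$ be the division of $[0,1]$ into $2^n$ equal intervals. Summing (2.9) over $\mathcal J_n$ and using (2.10), we get

$$\sum_{J\in\mathcal J_n}\|\Delta_lZ_J\|^2_{L^2(B)}\le C4^{-\sigma l}e_I^2. \tag{2.11}$$

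*Step 3: from $L^2$ to variation.* The function $Z$ is bounded by $C$ and is $C$-Lipschitz. So if $|Z(t,z)|=b$ at some point, then $|Z(t,\cdot)|\ge b/2$ on a subset of $B$ of area at least $b^2/C$. By (2.10), $b^4\le Ce_I^2$. Hence, for $J\in\mathcal J_n$,

$$|\Delta_lZ_J|\le C\min(2^{-l},2^{-n},e_I^{1/2})\le C(2^{-l-n}e_I)^{1/4}.$$

We raise this to the power $r-2=4\delta$ and combine it with (2.11):

$$\sum_{J\in\mathcal J_n}\int_B|\Delta_lZ_J|^r\le C\,2^{-\delta n}\,2^{-(2\sigma+\delta)l}e_I^\rho .$$

The binary expansion of $t$ shows that $\sup_t|\Delta_lZ(t,z)|\le\sum_{n\ge0}\max_{J\in\mathcal J_n}|\Delta_lZ_J(z)|$. By Minkowski's inequality,

$$\int_B\sup_t|\Delta_lZ(t,z)|^r\,dz\le C2^{-(2\sigma+\delta)l}e_I^\rho .$$

For fixed $p$, the map $\lambda\mapsto\Delta_lZ(\cdot,p,\lambda)\in C([0,1];H)$ is constant on each of $2^l$ intervals of length $2^{-l-1}$. By (2.1), its $\bar V_r^{\,r}$ is at most $C2^l\int_{1/2}^1\sup_t|\Delta_lZ|^r\,d\lambda$. Now $Z=\sum_l\Delta_lZ$ uniformly, and $2\sigma+\delta>1$. Summing over $l$ in $L^r(dp)$ and undoing the rescaling, we obtain

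$$\int_I\bar V_r(x_{p,\lambda}-y_I:\lambda\in\Lambda_I)^r\,dp\le C|I|\,e_I^\rho. \tag{2.12}$$

Finally, write $x_{p,\lambda}=y_I+(x_{p,\lambda}-y_I)$ on each $I\times\Lambda_I$. The variation of the first term is controlled by (2.7). That of the second is controlled by (2.1), (2.12) and (2.8). $\square$

## 3. Proof of Theorem 1.1

Replace $f(x,u)$ by $\alpha^{-1}f(x_0+T\alpha x,u)$, $a$ by $a/T$, and $k,K$ by $Tk,TK$. This reduces the theorem to the case $x_0=0$, $T=\alpha=1$. Constants $C$ now depend only on $r$ and $K$. We take $\nu=1$ for the proof of (1.4), and $\nu=r'$ for the proofs of (1.5) and (1.6).

Fix a realization of the input and $L=2^N$. For $q\in[0,L)$ write $f(x,q)$, $w(q)$, $k(q)$ for the values at $U_{\lfloor q\rfloor+1}$, and put

$$b=w+k,\qquad\chi=w^\nu+(k/K)^\nu1_{\{k>K\}}.$$

For an integer $p_0\ge0$, let $\bar X_{p_0,\lambda}$ be the polygon with step size $1/\lambda$ and input $U_{p_0+1},U_{p_0+2},\dots$. For $p\in[0,L/2)$, let $\mathcal V(p)$ be the variation of $\bar X_{\lfloor p\rfloor,\lambda}$ over $1\le\lambda\le L/2$. It is taken in the sense of $\mathcal V_r$ if $\nu=1$, and of $\mathcal V_r^*$ if $\nu=r'$. The main step is the deterministic inequality

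$$\big|\{p\in[0,L/2):\mathcal V(p)>C\}\big|\le4\int_0^L\chi. \tag{3.1}$$

We may assume $\int_0^L\chi\le L$, as (3.1) is trivial otherwise.

Consider the dyadic subintervals of $[0,L)$ of length at least $1$ on which $\chi$ has mean greater than $1$, and call the maximal ones *bad*. Their total length is at most $\int\chi$. Together with the remaining unit intervals they form a partition $\mathcal Q$ of $[0,L)$. By maximality, $\chi$ has mean at most $2$ on each $Q\in\mathcal Q$. Hence

$$\int_Qw^\nu\le2|Q|,\qquad\int_Qk^\nu\le3K^\nu|Q|,\qquad\int_Q(b+b^\nu)\le C|Q|. \tag{3.2}$$

For $q\in Q\in\mathcal Q$, let $g(x,q)$ be the mean of $f(x,\cdot)$ over $Q$. Then $g$ is $3K$-Lipschitz in $x$, $|g(0,q)|\le2$, and $\int|g(0,q)|^2dq\le2\int w^\nu$. Proposition 2.4 applies to $g$. In its notation,

$$\int_0^{L/2}V_r(x_{p,\lambda}:1/2<\lambda\le L/2)^r\,dp\le C\int_0^L\chi. \tag{3.3}$$

Let $\mathcal E$ be the union of the bad intervals and their two neighbors of equal length, so that $|\mathcal E|\le3\int\chi$. Fix $p\in[0,L/2)\setminus\mathcal E$ and $I\in\mathcal D$ containing $p$, and put $p_0=\lfloor p\rfloor$. No bad interval contains $I$ or $I^+$, since otherwise $p\in\mathcal E$. So $I$ and $I^+$ are unions of members of $\mathcal Q$, and $[p_0,p_0+1)$ is one of these members. Put

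$$\mu_I=\max\{|Q|/|I|:Q\in\mathcal Q,\ Q\subset I^*\},\qquad D_\lambda=\bar X_{p_0,\lambda}-x_{p,\lambda}.$$

Note that $1/|I|\le\mu_I\le1$. We shall estimate the variation of $D_\lambda$ over $\lambda\in\Lambda_I$.

For $q\in I^*$ with $q\ge p_0$, let $\xi_\lambda(q)=\bar X_{p_0,\lambda}((q-p_0)/\lambda)$. By (1.1),

$$\xi_\lambda(q)=\frac1\lambda\int_{p_0}^qf(\xi_\lambda(\lfloor s\rfloor),s)\,ds .$$

By (3.2) we have $\lambda^{-1}\int_{I^*}b\le C$. Gronwall's lemma gives $|\xi_\lambda|\le C$, so the integrand is bounded by $Cb(s)$. For $q\le q'$ and $\lambda,\lambda'\in\Lambda_I$, this bound and a second application of Gronwall's lemma give

$$|\xi_\lambda(q')-\xi_\lambda(q)|\le\frac C{|I|}\int_q^{q'}b,\qquad|\xi_\lambda(q)-\xi_{\lambda'}(q)|\le C\frac{|\lambda-\lambda'|}{|I|}. \tag{3.4}$$

In particular, $\xi_\lambda$ oscillates by at most $C\mu_I$ on each member of $\mathcal Q$ in its domain.

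With $\xi=\xi_\lambda$ and $\eta=\eta_{p_0,\lambda}$ we have

$$\xi(q)-\eta(q)=\frac1\lambda\int_{p_0}^q\big[f(\xi(\lfloor s\rfloor),s)-g(\xi(s),s)\big]ds+\frac1\lambda\int_{p_0}^q\big[g(\xi(s),s)-g(\eta(s),s)\big]ds .$$

Consider the first term. On each $Q\in\mathcal Q$ contained in $[p_0,q)$, replace both values of $\xi$ by the value at the left endpoint of $Q$. The resulting integral over $Q$ is zero by the definition of $g$, and the replacement changes the term by at most $C\mu_I|Q|/|I|$. The remaining part of $[p_0,q)$ lies in one member of $\mathcal Q$ and contributes at most $C\mu_I$. So the first term is bounded by $C\mu_I$, and Gronwall's lemma gives $|\xi-\eta|\le C\mu_I$. By (2.6), $\|x_{p_0,\lambda}-x_{p,\lambda}\|_\infty\le C/|I|$. We conclude that

$$\|D_\lambda\|_\infty\le C\mu_I,\qquad\lambda\in\Lambda_I. \tag{3.5}$$

For $\lambda<\lambda'$ in $\Lambda_I$ put $h=(\lambda'-\lambda)/|I|$. From (2.6) and (3.4),

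$$|D_{\lambda'}(t)-D_\lambda(t)|\le Ch+\frac C{|I|}\int_{p_0+\lambda t}^{p_0+\lambda't}b,\qquad0\le t\le1. \tag{3.6}$$

Let $\nu=1$. For fixed $t$, the intervals of integration in (3.6) do not overlap along an increasing sequence of values of $\lambda$. So $\lambda\mapsto D_\lambda(t)$ has total variation at most $C$ on $\Lambda_I$. Together with (3.5) this gives

$$\sup_{t\le1}\bar V_r(D_\lambda(t):\lambda\in\Lambda_I)^r\le C\mu_I^{r-1}. \tag{3.7}$$

Let $\nu=r'$. If $h\le\mu_I$, the interval in (3.6) has length at most $h|I|$ and is covered by members of $\mathcal Q$ of total length at most $3\mu_I|I|$. By Hölder's inequality and (3.2), the right side of (3.6) is at most $Ch^{1/r}\mu_I^{1/r'}$. Hence $\|D_{\lambda'}-D_\lambda\|_\infty^r\le Ch\mu_I^{r-1}$. For $h>\mu_I$ the same bound follows from (3.5). Along an increasing sequence the values of $h$ add up to at most $1$, so in the uniform norm

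$$\bar V_r(D_\lambda:\lambda\in\Lambda_I)^r\le C\mu_I^{r-1}. \tag{3.8}$$

In either case, (2.1) shows that for $p\notin\mathcal E$

$$\mathcal V(p)^r\le CV_r(x_{p,\lambda}:1/2<\lambda\le L/2)^r+C\sum_{I\in\mathcal D,\ I\ni p}\mu_I^{r-1}.$$

For $I\in\mathcal D$, let $c_I$ be the sum of $(|Q|/|I|)^{r-1}$ over the bad intervals $Q\subset I^*$ with $|Q|\le|I|$. In the last sum, $\mu_I^{r-1}\le|I|^{1-r}+c_I$, and $\sum_{I\ni p}|I|^{1-r}\le2$. A bad interval $Q$ lies in $I^*$ for at most two $I$ of length $2^i|Q|$. As $r>2$,

$$\int_0^{L/2}\sum_{I\ni p}c_I\,dp=\sum_I|I|c_I\le2\sum_{Q\text{ bad}}|Q|\sum_{i\ge0}2^{-i(r-2)}\le C\int_0^L\chi .$$

Combining this with (3.3), we find a constant $C_1=C_1(r,K)$ and a function $\Theta\ge0$ such that

$$\mathcal V(p)^r\le C_1(1+\Theta(p))\quad\text{for }p\notin\mathcal E,\qquad\int_0^{L/2}\Theta\le\int_0^L\chi. \tag{3.9}$$

The set where $\mathcal V(p)^r>2C_1$ is contained in $\mathcal E\cup\{\Theta>1\}$. This proves (3.1).

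By stationarity, all the variables $\mathcal V(p)$ have the same distribution. Taking expectations in (3.1) gives $P(\mathcal V(0)>C)\le8E\chi(0)$. As $L\to\infty$, $\mathcal V(0)$ increases to $\mathcal V_r$ or $\mathcal V_r^*$, respectively. This proves (1.4) and (1.5).

If $w\le1$ and $k\le K$, then $\chi\le1$ and $\mathcal E$ is empty. Integrating (3.9) gives $E\mathcal V(0)^r\le3C_1$, and (1.6) follows. The two finiteness statements follow from (1.4) and (1.5) by letting first $\alpha$ and then $K$ tend to infinity.

It remains to identify the limit when the input is ergodic and $w,k\in L^1$. Fix a realization for which $\mathcal V_r<\infty$ and the ergodic averages of $w$, of $k$, and of $f(x,\cdot)$ for $x$ in a countable dense set converge to their means. By the ergodic theorem for Bochner integrable functions, almost every realization qualifies. By (1.2), the averages of $f(x,\cdot)$ then converge to $F(x)$ for every $x$.

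Since $\mathcal V_r<\infty$, the limit $z(t)=\lim_{a\to0}\bar X^a(t)$ exists for each $t\le1$. The functions $A^a(t)=\int_0^t(w+k)(U_{\lfloor s/a\rfloor+1})\,ds$ converge uniformly on $[0,1]$ to $tE(w+k)$. By Gronwall's lemma there is an $M$, depending on the realization, such that

$$|\bar X^a(t')-\bar X^a(t)|\le M(A^a(t')-A^a(t)),\qquad t\le t'\le1,\quad a\le1 .$$

Hence $z$ is Lipschitz and $\bar X^a\to z$ uniformly. Replacing the first argument of $f$ by $z(t)$ on $[t,t']$ and letting $a\to0$, we get

$$z(t')-z(t)=(t'-t)F(z(t))+O((t'-t)^2).$$

So $z$ solves (1.3), and $z=y$ because $F$ is Lipschitz. Finally, $X^a(t)=\bar X^a(a\lfloor t/a\rfloor)$ has the same uniform limit. $\square$

## 4. Proof of Theorem 1.2

(a) If $Ew^{r'}<\infty$, apply Theorem 1.1. Suppose that $Ew^{r'}=\infty$. By the second Borel–Cantelli lemma, $\limsup_n n^{-1/r'}w(U_n)=\infty$ almost surely.

The averages of $w(U_n)$ are almost surely bounded. Gronwall's lemma therefore provides a finite random $M$ such that, for all $m\le n$ and $a,a'\le1/n$,

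$$|X^a_m-x_0|\le M,\qquad|X_m^a-X_m^{a'}|\le Mn|a-a'| .$$

For $n\ge2$ put $a_i=n^{-1}(1-1/n)^i$, $0\le i\le n$. Then $a_i\ge1/(4n)$ and $a_i-a_{i+1}\le n^{-2}$. At the time $t_i=(n-1)a_i=na_{i+1}\le1$ we have

$$|\bar X^{a_{i+1}}(t_i)-\bar X^{a_i}(t_i)|=|X_n^{a_{i+1}}-X_{n-1}^{a_i}|\ge\frac{w(U_n)/4-M'}{n},$$

with $M'$ independent of $n$ and $i$. There are $n$ such increments, so $\mathcal V_r^*\ge n^{-1/r'}(w(U_n)/4-M')$ for all $n\ge2$. Hence $\mathcal V_r^*=\infty$.

Parts (b) and (c) use the same input. Fix an even $N\ge4$ and let $0<h<1/2$. Let $U_m=(U_m^1,\dots,U_m^N)$ consist of independent stationary symmetric Markov chains on $\{-1,1\}$, where the $i$th chain changes sign with probability $\delta_i=h^{2(N-i)+3}$ at each step. All transition probabilities of $(U_m)$ are positive, so it is ergodic. Put $a_n=h^{2(N-n)+2}$ for $0\le n\le N$, and $U^A_m=\prod_{i\in A}U_m^i$. Below, $o(1)$ denotes convergence to zero in probability as $h\to0$ with $N$ fixed.

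We claim that, uniformly in $t\le1$,

$$\int_0^tU^A_{\lfloor s/a_n\rfloor+1}\,ds=t\,U_1^A\,1_{\{A\subset\{1,\dots,n\}\}}+o(1). \tag{4.1}$$

For $i\le n$ we have $\delta_i/a_n\le h$. So with probability tending to one, these chains do not move during the first $\lceil1/a_n\rceil$ steps. If instead $A$ contains some $i>n$, then $U^A$ has mean zero, and its correlation at lag $m$ lies between $0$ and $(1-2\delta_i)^m$. The integral then has variance $O(a_n/\delta_i)=O(h)$. Since it is $1$-Lipschitz in $t$, (4.1) follows.

(b) Take $x_0=0$ and $f(x,u)=N^{-1/2}\sum_iu^i$, so that $Ew^2=1$. By (4.1),

$$\bar X^{a_n}(1)=N^{-1/2}\sum_{i\le n}U_1^i+o(1).$$

Brownian motion on $[0,1]$ has infinite $2$-variation almost surely, and $V_2$ is lower semicontinuous under uniform convergence. By Donsker's theorem, the $2$-variation of the normalized random walk on the right tends to infinity in probability as $N\to\infty$. Choose first $N$ large and then $h$ small.

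(c) The example rests on the logarithmic growth of triangular truncation for the Hilbert matrix, cf. [12]. Let $\Gamma_{ij}=1/(\pi(i-j))$ for $i\ne j$, and $\Gamma_{ii}=0$. By Hilbert's inequality, $\|\Gamma\|\le1$. On $\mathbb R^N\times\mathbb R^N$, with initial value $0$, take

$$f((x,z),u)=\big(N^{-1/2}u,\ \operatorname{diag}(u)\,\Gamma\operatorname{diag}(u)\,x\big).$$

Then $w=1$, and (1.2) holds with $k=1$. Write $\bar X^a=(\bar x^a,\bar z^a)$. By (4.1), $\bar x_j^{a_n}(t)=tN^{-1/2}U_1^j1_{\{j\le n\}}+o(1)$, uniformly in $t$. Insert this into

$$\bar z^a_i(1)=\sum_{j\ne i}\Gamma_{ij}\int_0^1U^{\{i,j\}}_{\lfloor s/a\rfloor+1}\,\bar x_j^a(a\lfloor s/a\rfloor)\,ds .$$

Integration by parts and (4.1) give

$$\bar z_i^{a_n}(1)=\frac{U_1^i\,1_{\{i\le n\}}}{2\sqrt N}\sum_{j\le n}\Gamma_{ij}+o(1).$$

Looking at the coordinate $i=n$, we obtain

$$|\bar X^{a_n}(1)-\bar X^{a_{n-1}}(1)|\ge\frac1{2\pi\sqrt N}\sum_{j<n}\frac1{n-j}+o(1)\ge\frac{\log n}{2\pi\sqrt N}+o(1).$$

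Let $\varepsilon=\log(N/2)/(7\sqrt N)$. For small $h$, with probability greater than $1/2$, all the increments with $N/2<n\le N$ exceed $\varepsilon$. On this event $\varepsilon^2N_\varepsilon\ge\log^2(N/2)/98$, which exceeds $M$ for large $N$. $\square$
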